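\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Loss}{\mathcal L}
\newcommand{\TF}{\mathrm{TF}_L}
\newcommand{\diag}{\operatorname{diag}}

\title{Can Looped Transformers Outrun Multi-step Gradient Descent\\ by Breaking Symmetry?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear attention layer looped $L$ times can run $L$ steps of preconditioned gradient descent on a regression prompt. Under a sparsity pattern on the weights, this is what the minimizer of the population loss does, and its loss on $n$ Gaussian examples is of order $n^{-L}$. The known faster constructions, of Newton type, use layer-dependent weights or extra width. {\em Does a single shared layer with no spare coordinates have to be a first-order method?} We show that the answer depends on symmetry. Sparse weights, diagonal weights, and rotation-equivariant layers with fewer heads than the data dimension $d$ all have optimal loss $\Theta(n^{-L})$. In contrast, one explicit layer, with two heads for even $d$ and four for odd $d\ge3$, has loss $O(n^{-k_L})$ with $k_L\geq 2^{L/2+1}-2$. Its weights depend on neither $n$ nor $L$. It reflects half of the coordinates in every loop, which allows it to square its whitening error every two loops. The optimal exponent is therefore $2^{\Theta(L)}$, and from three loops on, near-optimal weights must break the symmetry of the task. For scalar inputs we obtain an exponential exponent with a single head as well.
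\end{abstract}

\section{Introduction}

Transformers can fit a regression model to the examples in their prompt without any change to their weights \citep{garg}. A standard explanation is that the forward pass runs an optimization algorithm, with one linear attention layer for each gradient step \citep{vonoswald,ahn}. {\em Looped Transformers}, which apply one layer repeatedly, are a natural place to test this explanation \citep{giannou23,yang}. For Gaussian prompts, Gatmiry, Saunshi, Reddi, Jegelka and Kumar \citep{gatmiry} show that the best linear looped Transformer runs gradient descent, preconditioned by nearly the inverse population covariance. Their optimization is over sparse weights, which update the labels and leave the covariates unchanged.

For untied layers this restriction is known to be costly. Such layers can whiten the covariates by a Newton--Schulz iteration, and reach error $\epsilon$ at depth $O(\log\log(1/\epsilon))$ \citep{vladymyrov}. That construction does not survive weight sharing. Near convergence each step shrinks the covariates by $2/3$, and the next layer compensates with larger weights. A shared layer cannot rescale its own output by a constant, because its only linear term is the residual connection.

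This leaves open the possibility that weight sharing itself enforces the rate of gradient descent. We ask: {\em what is the smallest population loss of a looped linear attention layer when its weights are free, but the prompt and the width stay the same?} After whitening, the task is invariant under rotations, so it is tempting to look only at weights with the same invariance. We find that this gives an exponentially wrong answer. Our contributions are the following.

\begin{itemize}
\item We construct one layer, with two heads for even $d$ and four for odd $d\geq 3$, whose loss after $L$ loops is $O(n^{-k_L})$, where $k_L=1,2,4,6,10,14,22,\dots$ The bound is non-asymptotic and holds once $n\gtrsim d+3^L$.
\item We prove that diagonal weights, and equivariant layers with fewer than $d$ heads, cannot improve on $n^{-L}$, even though they may transform the covariates. The bound is uniform over all such weights.
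\item We deduce that the optimal exponent is $2^{\Theta(L)}$, that near-minimizers break the symmetry for every $L\ge3$, and that gradient flow from a diagonal initialization misses the optimal rate.
\item For $d=1$, we show that the single-head architecture of \citep{gatmiry} already has an exponential exponent once its sparsity pattern is removed.
\end{itemize}

\section{Related Work}

\textbf{In-context learning by gradient descent.} Von Oswald et al.\ \citep{vonoswald} construct linear attention layers that take gradient steps. They also identify a variant, GD$^{++}$, which transforms the covariates. Ahn et al.\ \citep{ahn} characterize the one-layer optimum and some critical points of deeper models. Vladymyrov et al.\ \citep{vladymyrov} prove that GD$^{++}$ with layer-dependent weights is a second-order method, which is the closest precedent for our upper bound. In their experiments with untied layers, diagonal weights perform about as well as full ones.

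\textbf{Looped models.} Our setting is that of \citep{gatmiry}. Bordelon et al.\ \citep{bordelon} derive scaling laws for a related gradient descent parameterization. Chen et al.\ \citep{chen} add connections between loops, which provide momentum. The predictors in these analyses have degree at most the depth in the sample covariance, so our bound for first-order methods applies to them. Gatmiry et al.\ \citep{gatmiryb} prove depth lower bounds for unrestricted weights in terms of the condition number. Our Theorem~\ref{thm:degree} is a routine counterpart for the Gaussian loss.

\textbf{Transformers and Newton's method.} Newton's iteration for matrix inversion is implemented in \citep{giannou23,fu,giannou24}, and \citep{gatmiryb} notes that the iterated part can be looped. These constructions keep intermediate matrices in extra coordinates and use additional layers outside the loop. For instance, the two-head linear model of \citep{giannou24} has width $4d+3$, identity matrices in its input, and three additional layers. Ours has width $d+1$ and nothing outside the loop. The whitening step that it imitates is classical \citep{bjorck}, and making a linearization nilpotent is the idea behind deadbeat control.

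\section{Preliminaries and Main Results}

\subsection{Linear regression ICL setup}

Draw $x_1,\dots,x_n,x_q\sim\mathcal N(0,\Sigma^*)$ and $w^*\sim\mathcal N(0,{\Sigma^*}^{-1})$ independently in $\mathbb R^d$. Put $y_i={w^*}^\top x_i$ and $y_q={w^*}^\top x_q$. With $X=[x_1,\dots,x_n]$, the sample covariance and the prompt are
\[
\Sigma=\frac1nXX^\top,\qquad Z^{(0)}=\begin{bmatrix}X&x_q\\ y^\top&0\end{bmatrix}.
\]
Throughout, $\|\cdot\|$ is the Euclidean or operator norm.

\subsection{Linear looped Transformer}

A layer with $H$ heads has weights $\theta=(P_h,Q_h)_{h\le H}$, each of size $(d+1)\times(d+1)$. With the mask $M=\diag(I_n,0)$, one loop is
\begin{equation}\label{eq:loop}
Z^{(t+1)}=Z^{(t)}-\frac1n\sum_{h=1}^HP_hZ^{(t)}M\big({Z^{(t)}}^\top Q_hZ^{(t)}\big)=\big(I-\Phi(G_t)\big)Z^{(t)},
\end{equation}
where $G_t=\frac1nZ^{(t)}M{Z^{(t)}}^\top$ and $\Phi(G)=\sum_hP_hGQ_h$. The prediction is $\TF=-Z^{(L)}_{d+1,n+1}$. The architecture of \citep{gatmiry} is the case $H=1$.

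\subsection{Loss function on the weights}

The population loss is $\Loss(\theta)=\E(\TF-y_q)^2$. Let $g=\diag({\Sigma^*}^{1/2},1)$. The substitution $Z\mapsto g^{-1}Z$, $P_h\mapsto g^{-1}P_hg$, $Q_h\mapsto gQ_hg$ preserves \eqref{eq:loop} and the prediction, and turns $\Sigma^*$ into $I$. We therefore take $\Sigma^*=I$ without loss of generality. In these coordinates we call $\theta$
\begin{itemize}
\item {\em sparse} if each $P_h$ is zero outside its last row and each $Q_h$ is zero outside its top left $d\times d$ block;
\item {\em diagonal} if every $P_h$ and $Q_h$ is a diagonal matrix;
\item {\em equivariant} if $\Phi(gGg^\top)=g\Phi(G)g^\top$ for all symmetric $G$ and all $g=\diag(O,1)$ with $O$ orthogonal.
\end{itemize}
The sparse class contains the parameterization $(A,u)$ of \citep{gatmiry}. The diagonal class contains looped GD$^{++}$. Plain gradient descent belongs to all three.

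\subsection{Choice of the weights}\label{sec:weights}

Our weights $\theta^\star$ have the form
\[
P_1=\diag(B_1,1),\qquad P_h=\diag(B_h,0)\ \ (h\ge2),\qquad Q_h=\diag(A_h,0).
\]
For $d=2m$ there are two heads:
\begin{equation}\label{eq:weights}
B_1=-\frac18\begin{bmatrix}I_m&0\\0&9I_m\end{bmatrix},\quad A_1=I_d,\qquad
B_2=\frac18\begin{bmatrix}0&I_m\\5I_m&0\end{bmatrix},\quad A_2=\begin{bmatrix}0&5I_m\\I_m&0\end{bmatrix}.
\end{equation}
For $d=2m+1\geq3$, keep $A_1=I_d$, extend $B_1,B_2,A_2$ by a zero last row and column, and add two heads:
\begin{align*}
B_3&=e_de_d^\top,& A_3&=\diag\big(\tfrac98I_m,-\tfrac18I_m,\tfrac12\big),\\
B_4&=-\tfrac18e_d(\sqrt5e_1+e_{m+1})^\top,& A_4&=(\sqrt5e_1-e_{m+1})e_d^\top .
\end{align*}
Write $H_d\in\{2,4\}$ for the number of heads, and define
\[
k_L=\sum_{t=0}^{L-1}2^{\lfloor t/2\rfloor}\ \ge\ 2^{L/2+1}-2,\qquad D_L=\frac{3^L-1}2 .
\]

\begin{table}[t]
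\centering
\caption{Population loss as $n\to\infty$, for fixed $d$ and $L$}
\begin{tabular}{l|l|l}
Result & Weights & Loss\\
\hline\hline
Theorem~\ref{thm:upper} & $\theta^\star$, $d\ge2$ & $O(n^{-k_L})$\\
\hline
Theorem~\ref{thm:lower} & Best sparse, diagonal, or equivariant with $H<d$ & $\Theta(n^{-L})$\\
\hline
Theorem~\ref{thm:degree} & Arbitrary & $\Omega(n^{-D_L})$\\
\hline
Theorem~\ref{thm:one} & Best single head, $d=1$, $L$ even & $O\big(n^{1-2^{\lfloor L/4\rfloor}}\big)$
\end{tabular}
\end{table}

\subsection{Convergence}

Our first result is that $\theta^\star$ converges superlinearly.

\begin{theorem}[Superlinear convergence]\label{thm:upper}
There is an absolute constant $C$ such that, for all $d\ge2$, $L\ge1$ and $n\ge C(d+3^L)$,
\[
\Loss(\theta^\star)\le 2d\Big(\frac{C(d+k_L)}{n}\Big)^{k_L}.
\]
\end{theorem}

The second is that the symmetric classes gain only a constant factor over gradient descent.

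\begin{theorem}[Symmetric loops have the rate of gradient descent]\label{thm:lower}
There are $c,n_0>0$, depending only on $d$ and $L$, such that for $n\ge n_0$ we have
\[
\Loss(\theta)\ge c\,n^{-L}
\]
whenever $\theta$ is (a) sparse, (b) diagonal, or (c) equivariant with $H<d$. Gradient descent with unit step size has loss $O(n^{-L})$.
\end{theorem}

\begin{remark}
The weights in Theorem~\ref{thm:lower} may depend on $n$ and may be arbitrarily large. Part (a) follows from the degree of the predictor in $\Sigma$. Parts (b) and (c) do not: the degree can be $D_L$, and untied diagonal layers do converge superlinearly \citep{vladymyrov}. The obstruction comes from combining symmetry with weight sharing.
\end{remark}

No choice of weights has an exponent that grows faster than exponentially.

\begin{theorem}[Degree bounds]\label{thm:degree}
There are $c,n_0>0$, depending only on $d$ and $L$, such that $\Loss(\theta)\ge c\,n^{-D_L}$ for all $n\ge n_0$, all $H$ and all $\theta$. Likewise, $k$ steps of gradient descent from zero, with any prompt-independent sequence of preconditioners and momentum coefficients, have loss $\Omega(n^{-k})$.
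\end{theorem}

\begin{corollary}[Optimal loops break symmetry]\label{cor:break}
Fix $d\ge2$, $H\ge H_d$ and $L\ge3$. For all large $n$:
\begin{enumerate}
\item $c\,n^{-D_L}\le\inf_\theta\Loss(\theta)\le C'n^{-k_L}$, where $c,C'>0$ depend only on $d$ and $L$.
\item If $\Loss(\theta)\le\sqrt n\,\inf\Loss$, in particular if $\theta$ is a global minimizer, then $\theta$ is neither sparse nor diagonal. If $H<d$, it is not equivariant.
\item Gradient flow on all entries of $\theta$, started at any diagonal weights, has loss at least $(c/C')\,n^{k_L-L}\inf\Loss$ at all times.
\end{enumerate}
\end{corollary}

For example, ten loops of $\theta^\star$ have loss $O(n^{-62})$. A first-order method as in Theorem~\ref{thm:degree} needs at least $62$ steps to match this rate.

When $d=1$ there are no halves to reflect. In this case the label row can serve as working memory, and one head is enough.

\begin{theorem}[One head, scalar inputs]\label{thm:one}
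For $d=H=1$ and fixed even $L$, we have $\inf_\theta\Loss(\theta)=O\big(n^{1-2^{\lfloor L/4\rfloor}}\big)$. This is $o(n^{-L})$ for even $L\ge20$.
\end{theorem}

\section{Proof Ideas}

The argument has three parts, which are carried out in Appendix~\ref{app}.
\begin{itemize}
\item We bound the prediction error of $\theta^\star$ by the product, over all loops, of the distance from the current covariance to $I$.
\item We show that this distance is squared every two loops, and then control the Gaussian tails.
\item For the lower bounds, we extract from any predictor a polynomial in one variable that records its response to a rescaling of the data. For symmetric weights, this polynomial is a product along an orbit of $z\mapsto z(1-z)^2$.
\end{itemize}

To see why symmetry matters, take weights of the block form in Section~\ref{sec:weights}, with arbitrary $B_h$ and $A_h$. One loop multiplies the covariates by $K(S)$, where $S$ is their current sample covariance:
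\begin{equation}\label{eq:cov}
K(S)=I-\sum_hB_hSA_h,\qquad S_{t+1}=K(S_t)S_tK(S_t)^\top,\qquad S_0=\Sigma .
\end{equation}
The matrix $I$ is a fixed point exactly when $R=K(I)$ is orthogonal. In that case $K(sI)=I-s(I-R)$, so
\[
S_0=(1+\varepsilon)I\quad\Longrightarrow\quad S_1=I+\varepsilon\,(3I-R-R^\top)+O(\varepsilon^2).
\]
Since $3I-R-R^\top\succcurlyeq I$, a single loop never reduces an error of scale to first order. Equivariance forces $R=\pm I$. The error then remains an error of scale, and is multiplied by $1$ or by $5$ in every loop.

Now take $R=\diag(I_m,-I_m)$. The error $\varepsilon I$ becomes $\varepsilon\diag(I_m,5I_m)$. This is larger, but it is no longer an error of scale, so the next loop is free to remove it. The weights \eqref{eq:weights} send every error, to first order, to one of the form $\diag(Y,5Y)$, and send errors of that form to zero.

\begin{lemma}[Two loops square the error]\label{lem:square}
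For $\theta^\star$, let $E_t=S_t-I$. If $\|E_t\|\le1/5000$, then
\[
\|E_{t+1}\|\le8\|E_t\|,\qquad \|E_{t+2}\|\le5000\|E_t\|^2 .
\]
\end{lemma}

The constants are far from sharp. For $d=2$ and $\Sigma=1.01I$, the first five values of $\|E_t\|$ are about $10^{-2}$, $5\cdot10^{-2}$, $3\cdot10^{-3}$, $2\cdot10^{-3}$ and $7\cdot10^{-6}$.

The fixed-point calculation does not prove Theorem~\ref{thm:lower}, since the optimal weights for a given $L$ need not have a fixed point. The next lemma covers every orbit. For a polynomial $F$, write $\|F\|_\delta=\max_{|s-1|\le\delta}|F(s)|$.

\begin{lemma}[Products along a scalar orbit]\label{lem:orbit}
Let $s_0=s$ and $s_{t+1}=s_t(1-\gamma s_t)^2$. There is $c_L>0$ such that, for all $a,\gamma\in\mathbb R$ and $0<\delta\le1$,
\[
\Big\|\prod_{t=0}^{L-1}(1-as_t)\Big\|_\delta\ge c_L\delta^L .
\]
\end{lemma}

A factor can have a double zero only after $\gamma s_t$ has passed through the critical point $1/3$, which is a Newton--Schulz step. From then on the orbit decreases, so the shared step size $a$ can match it at most once.

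\begin{remark}
Theorem~\ref{thm:lower} depends on the width being $d+1$. With $d$ additional blank coordinates, a change of basis provides two copies of $X$. Use one head, with the first copy as key, the second as query, and value matrix $\diag(\alpha I,\beta I,1)$, where $\alpha+\beta=\alpha\beta=-1$. The copies keep the form $f_t(\Sigma)X$ and $g_t(\Sigma)X$ for polynomials $f_t,g_t$. The matrix $q_t=\Sigma f_t(\Sigma)g_t(\Sigma)$ obeys $q_{t+1}=q_t(I-\alpha q_t)(I-\beta q_t)$, that is, $I-q_{t+1}=(I-q_t)^2(I+q_t)$. The error ${w^*}^\top\prod_{t<L}(I-q_t)\,x_q$ then vanishes to order $2^L-1$ at $\Sigma=I$. Breaking the symmetry thus does the work of extra memory.
\end{remark}

\subsection{Out of distribution generalization}

The fast rate does not depend on Gaussianity. It holds for every realizable prompt whose covariance lies in a neighborhood of $I$, and this neighborhood depends on neither $d$ nor $L$.

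\begin{theorem}\label{thm:ood}
Let $d\ge2$, let $X,w^*,x_q$ be arbitrary, and put $\varrho=5000\|\Sigma-I\|$. If $\varrho\le1$, then the weights $\theta^\star$ satisfy, for every $L\geq1$,
\[
|\TF-y_q|\le\varrho^{\,k_L}\|w^*\|\|x_q\| .
\]
In particular, for $\varrho\le1/2$, the error is at most $\epsilon\|w^*\|\|x_q\|$ after $2\log_2\log_2(1/\epsilon)+O(1)$ loops.
\end{theorem}

\section{Conclusion}

Weight sharing alone does not confine linear attention to the rate of gradient descent, but weight sharing together with the usual symmetry restrictions does. Three questions remain open. We have not determined whether one head suffices at width $d+1$ when $d\ge2$. We have located the growth rate of the optimal exponent only between $\sqrt2$ and $3$ per loop. Finally, our positive results concern the optimum of the loss, and we do not know whether training from an asymmetric initialization reaches a superlinear solution.

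\appendix
\section{Upper and Lower Bounds for Looped Linear Attention}\label{app}

\subsection{The covariance iteration}

\begin{proof}[Proof of Lemma~\ref{lem:square}]
Let $R=\diag(I_m,-I_m)$ for even $d$, and $R=\diag(I_m,-I_m,1)$ for odd $d$. Substituting the weights gives $K(I)=R$. Hence, for symmetric $E$,
\[
K(I+E)=R(I+N),\qquad N=-R\sum_hB_hEA_h .
\]
Define the linear map $T(E)=E+N+N^\top$. One step of \eqref{eq:cov} sends $I+E$ to
\begin{equation}\label{eq:expand}
I+R\big[T(E)+NN^\top+NE+EN^\top+NEN^\top\big]R .
\end{equation}

First let $d=2m$. Write $E_{11},E_{12},E_{21},E_{22}$ for the $m\times m$ blocks of $E$, and put $\ell(E)=(5E_{11}-E_{22})/4$. Then
\[
N=\frac18\begin{bmatrix}E_{11}-E_{22}&E_{12}-5E_{21}\\5E_{12}-9E_{21}&25E_{11}-9E_{22}\end{bmatrix}.
\]
Since $E_{21}=E_{12}^\top$, the upper right block of $T(E)$ is
\[
E_{12}+\tfrac18(E_{12}-5E_{21})+\tfrac18(5E_{21}-9E_{12})=0.
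\]
The diagonal blocks are $\ell(E)$ and $5\ell(E)$. Thus $T(E)=\diag(\ell(E),5\ell(E))$.

Now let $d=2m+1$. The leading $2m\times2m$ block of $N$ is as above. Write the last column of $E$ as $(v,\sigma)$, with $v\in\mathbb R^{2m}$. Then
\begin{align*}
N_{1:2m,\,d}&=\diag(\tfrac18I_m,-\tfrac98I_m)\,v,\\
N_{d,\,1:2m}&=v^\top\diag(-\tfrac98I_m,\tfrac18I_m),\\
N_{d,d}&=-\tfrac12\sigma+\tfrac12e_1^\top\ell(E)e_1 .
\end{align*}
It follows that $T(E)=\diag\big(\ell(E),5\ell(E),e_1^\top\ell(E)e_1\big)$.

In both cases $\ell(T(E))=0$, so that
\[
T(T(E))=0,\qquad RT(E)R=T(E),\qquad \|T(E)\|\le\tfrac{15}2\|E\| .
\]
Moreover,
\begin{equation}\label{eq:seven}
\sum_h\|B_h\|\|A_h\|\le\frac{9+25+9+6}8<7,
\end{equation}
so $\|N\|\le7\|E\|$. By \eqref{eq:expand}, whenever $\|E_t\|\le1/49$ we have
\[
E_{t+1}=T(E_t)+U_t,\qquad \|U_t\|\le63\|E_t\|^2+49\|E_t\|^3\le64\|E_t\|^2 .
\]
For $\|E_t\|\le1/5000$ this gives $\|E_{t+1}\|\le8\|E_t\|\le1/49$. Applying it again, $E_{t+2}=T(U_t)+U_{t+1}$, which has norm at most $(480+4096)\|E_t\|^2$.
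\end{proof}

\subsection{From the covariance to the loss}

\begin{lemma}[A formula for the error]\label{lem:error}
For $\theta^\star$, let $\Pi_0=I$ and $\Pi_{t+1}=K(S_t)\Pi_t$. Then $y_q-\TF={w^*}^\top\Delta_Lx_q$, where
\[
\Delta_L=(I-\Sigma\Pi_0^\top\Pi_0)\cdots(I-\Sigma\Pi_{L-1}^\top\Pi_{L-1}).
\]
With $\varrho=5000\|\Sigma-I\|$, we have $\|\Delta_L\|\le\varrho^{k_L}$ if $\varrho\le1$, and $\|\Delta_L\|\le(9\varrho)^{D_L}$ if $\varrho>1$.
\end{lemma}

\begin{proof}
Put $r_0=w^*$ and $r_{t+1}^\top=r_t^\top(I-\Sigma\Pi_t^\top\Pi_t)$. Induction in \eqref{eq:loop} gives $S_t=\Pi_t\Sigma\Pi_t^\top$ and
\[
Z^{(t)}=\begin{bmatrix}\Pi_tX&\Pi_tx_q\\r_t^\top X&(r_t-w^*)^\top x_q\end{bmatrix},\qquad
I-\Phi(G_t)=\begin{bmatrix}K(S_t)&0\\-r_t^\top\Sigma\Pi_t^\top&1\end{bmatrix}.
\]
Hence $y_q-\TF=r_L^\top x_q$, which is the stated formula.

Suppose $\varrho\le1$. Lemma~\ref{lem:square} gives $\|E_{2j}\|\le\varrho^{2^j}/5000$ and $\|E_{2j+1}\|\le8\varrho^{2^j}/5000$. Write
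\[
I-\Sigma\Pi_t^\top\Pi_t=\Sigma^{1/2}\big(I-\Sigma^{1/2}\Pi_t^\top\Pi_t\Sigma^{1/2}\big)\Sigma^{-1/2}.
\]
The middle factor is symmetric and has the same eigenvalues as $I-S_t$. The conjugations cancel between consecutive factors, so
\[
\|\Delta_L\|\le\|\Sigma^{1/2}\|\|\Sigma^{-1/2}\|\prod_{t<L}\|E_t\|\le2\Big(\frac8{5000}\Big)^L\varrho^{k_L}\le\varrho^{k_L}.
\]

Suppose $\varrho>1$, and put $p_t=\|\Sigma\|\|\Pi_t\|^2\ge\|S_t\|$. By \eqref{eq:seven}, $p_{t+1}\le p_t(1+7p_t)^2$, and so $1+7p_{t+1}\le(1+7p_t)^3$. Therefore
\[
\|\Delta_L\|\le\prod_{t<L}(1+7p_t)\le(1+7\|\Sigma\|)^{D_L}\le(9\varrho)^{D_L}.\qedhere
\]
\end{proof}

Theorem~\ref{thm:ood} follows at once from the case $\varrho\le1$.

\begin{lemma}[Moment control]\label{lem:moments}
There is an absolute constant $C_0\geq1$ such that, for $p\ge1$ and $n\ge d+p$,
\[
\E\|\Sigma-I\|^{2p}\le\Big(\frac{C_0(d+p)}n\Big)^p.
\]
\end{lemma}

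\begin{proof}
For each $\tau\ge0$, with probability at least $1-2e^{-\tau^2/2}$, all $d$ singular values of $X$ are within $\sqrt d+\tau$ of $\sqrt n$ \citep[Corollary 5.35]{vershynin}. Let $\xi$ be the largest distance from $1$ of a singular value of $X/\sqrt n$. Integrating the tail gives $(\E\xi^{4p})^{1/(4p)}=O(\sqrt{(d+p)/n})$. Now use $\|\Sigma-I\|\le2\xi+\xi^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $C_1=45000^2C_0$ and $\varphi(p)=(C_1(d+p)/n)^p$, and assume $n\ge eC_1(d+3^L)$. Averaging over $w^*$ and $x_q$, and using the last two lemmas,
\[
\Loss(\theta^\star)=\E\|\Delta_L\|_F^2\le d\big(\E\varrho^{2k_L}+\E(9\varrho)^{2D_L}\big)\le d\big(\varphi(k_L)+\varphi(D_L)\big).
\]
On $[1,D_L]$ we have $(\log\varphi)'(p)=\log(C_1(d+p)/n)+p/(d+p)\le0$. Since $k_L\le D_L$, the loss is at most $2d\,\varphi(k_L)$. Take $C=eC_1$.
\end{proof}

\subsection{Reduction to a polynomial in one variable}

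For arbitrary weights, \eqref{eq:loop} gives $Z^{(t)}=\Gamma_tZ^{(0)}$, where
\begin{equation}\label{eq:gamma}
\Gamma_0=I,\qquad\Gamma_{t+1}=\big(I-\Phi(\Gamma_tG_0\Gamma_t^\top)\big)\Gamma_t,\qquad
G_0=\begin{bmatrix}I\\{w^*}^\top\end{bmatrix}\Sigma\begin{bmatrix}I&w^*\end{bmatrix}.
\end{equation}
Since $D_{t+1}=3D_t+1$, the entries of $\Gamma_t$ are polynomials of degree at most $D_t$ in the entries of $G_0$. Also $\Gamma_t=I$ when $G_0=0$. Define the vector $r(\Sigma,w^*)$ by $r_j=w_j^*+(\Gamma_L)_{d+1,j}$ for $j\le d$. Then $y_q-\TF=r^\top x_q$, so $\Loss(\theta)=\E\|r\|^2$. We call
\[
F(s)=\frac{\partial r_1}{\partial w_1^*}(sI,0)
\]
the {\em response} of the predictor. It satisfies $F(0)=1$ and $\deg F\le D_L$. The total degree of $r$ is at most $3D_L$.

\begin{lemma}[The loss controls the response]\label{lem:transfer}
For all $d$ and $k$ there are $c,n_0>0$ with the following property. If $n\ge n_0$ and $r(\Sigma,w^*)$ is any polynomial map of total degree at most $k$, then its response satisfies $\E\|r\|^2\ge c\,\|F\|_{1/\sqrt n}^2$.
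\end{lemma}

\begin{proof}
Let $\mathcal P$ be the finite-dimensional space of polynomials of degree at most $k$ in a symmetric matrix $V$ and a vector $w$. By the central limit theorem, $V_n=\sqrt n(\Sigma-I)$ converges in law to a nondegenerate Gaussian on the symmetric matrices. By Lemma~\ref{lem:moments}, all moments converge as well. Hence the quadratic forms $p\mapsto\E\,p(V_n,w^*)^2$ on $\mathcal P$ converge to a positive definite form. For large $n$ they therefore dominate a fixed positive multiple of the square of the seminorm
\[
p\mapsto\max_{|v|\le1}|\partial_{w_1}p(vI,0)|.
\]
Apply this to $p(V,w)=r_1(I+V/\sqrt n,w)$.
\end{proof}

We also use three facts about polynomials $F,\tilde F$ of degree at most $k$. Here $0<\delta\le1$, and the implied constants depend only on $k$:
\begin{align}
\|F\|_\delta&\gtrsim|F(1)|+\delta|F'(1)|,\label{eq:f1}\\
\|F\|_\delta&\gtrsim\delta^k|F(0)|,\label{eq:f2}\\
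\|F\tilde F\|_\delta&\gtrsim\|F\|_\delta\|\tilde F\|_\delta.\label{eq:f3}
\end{align}
To see them, write $F(1+\delta v)=\sum_jf_jv^j$. Equivalence of norms gives $\|F\|_\delta\gtrsim\sum_j|f_j|$. This yields \eqref{eq:f1}, and evaluation at $v=-1/\delta$ yields \eqref{eq:f2}. After the same substitution, \eqref{eq:f3} follows from compactness of the unit sphere, because a product of nonzero polynomials is nonzero.

\begin{proof}[Proof of Theorem~\ref{thm:degree}]
The first claim follows from Lemma~\ref{lem:transfer} and \eqref{eq:f2}. For the second, the gradient of the in-context least squares objective at $w$ is $\Sigma(w-w^*)$. The $k$th iterate $w_k$ is therefore linear in $w^*$, has degree at most $k$ in $\Sigma$, and vanishes at $\Sigma=0$. The response of $r=w^*-w_k$ has degree at most $k$ and $F(0)=1$, so the same argument applies.
\end{proof}

\subsection{The lower bound for symmetric weights}

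\begin{proof}[Proof of Lemma~\ref{lem:orbit}]
Implied constants depend only on $L$. If $\gamma=0$, apply \eqref{eq:f2} with $k=L$. Otherwise let
\[
f(z)=z(1-z)^2,\qquad\zeta_t(s)=\gamma s_t,\qquad z_t=\zeta_t(1),\qquad b=a/\gamma .
\]
Then $\zeta_{t+1}=f(\zeta_t)$, and the factors are $F_t=1-b\zeta_t$. By \eqref{eq:f3} it suffices to prove $\prod_{t<L}\|F_t\|_\delta\gtrsim\delta^L$.

{\em Before the critical region.} We have $f'(z)=(1-z)(1-3z)$. For $z\notin[\frac14,\frac12]$ we have $|1-3z|\ge\frac13|1-z|$, and so $|zf'(z)|\ge\frac13|f(z)|$. Let $j$ be the first index with $z_j\in[\frac14,\frac12]$, with $j=\infty$ if there is none. Since $\zeta_0'(1)=z_0$, the chain rule and induction give
\begin{equation}\label{eq:deriv}
|\zeta_t'(1)|\ge3^{-t}|z_t|\qquad(t\le j).
\end{equation}
For these $t$,
\[
|F_t(1)|+3^t|F_t'(1)|\ge|1-bz_t|+|bz_t|\ge1 .
\]
By \eqref{eq:f1}, $\|F_t\|_\delta\gtrsim\delta$ for $t\le\min(j,L-1)$. This finishes the proof if $j\ge L-1$. Assume from now on that $j\le L-2$.

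{\em After the critical region.} We have $z_{j+1}\in[\frac18,\frac4{27}]$. On $(0,\frac4{27}]$ we have $z/2\le f(z)\le z$ and $f'(z)\ge\frac13$. Put $\eta=2^{-L-3}$. Then, for $j\le t<L$,
\[
\eta\le z_t\le\tfrac12,\qquad z_{t+1}=z_t(1-z_t)^2\le(1-\eta)z_t .
\]
At most one $t\in[j,L-1]$ can satisfy $|1-bz_t|<\eta/2$, since two such values $z_t$ would have ratio greater than $1-\eta$. Every other $t$ in this range has $\|F_t\|_\delta\ge\eta/2$. If there is no exceptional index, or if it equals $j$, the product is $\gtrsim\delta^{j+1}\ge\delta^L$.

{\em The exceptional factor.} Suppose the exceptional index is $t>j$. Then $bz_t>\frac12$, so $b\ge1$. The image of $[1-\delta,1+\delta]$ under $\zeta_j$ is an interval containing $z_j$. Its length is at least $\|\zeta_j-z_j\|_\delta$, which is $\gtrsim\delta$ by \eqref{eq:f1} and \eqref{eq:deriv}. Choose a subinterval $J\ni z_j$ of length $\lambda$, with $\delta\lesssim\lambda\le\frac1{10}$.

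Then $J\subset[\frac3{20},\frac35]$, where $f''(z)=6z-4\le-\frac25$. Comparing $f$ at the midpoint of $J$ with its average at the endpoints shows that $f(J)$ has length at least $\lambda^2/20$. Also $f(J)\subset(0,\frac4{27}]$, so each further application of $f$ keeps at least a third of the length. Hence the range of $\zeta_t$ on $[1-\delta,1+\delta]$ has length $\gtrsim\delta^2$, and $\|F_t\|_\delta\gtrsim\delta^2$. The $j$ factors before index $j$ each contribute $\gtrsim\delta$, and the remaining factors each contribute $\gtrsim1$. The product is $\gtrsim\delta^{j+2}\ge\delta^L$.
\end{proof}

\begin{lemma}[Response of symmetric weights]\label{lem:response}
If $\theta$ is diagonal, or equivariant with $H<d$, then its response is the product in Lemma~\ref{lem:orbit} for some $a,\gamma\in\mathbb R$.
\end{lemma}

\begin{proof}
Suppose $\theta$ is equivariant. The matrix $\Phi(\diag(I,0))$ commutes with every $\diag(O,1)$, so it equals $\diag(\gamma I,\kappa)$ for some $\gamma,\kappa$. We claim that $\kappa=0$. Let $u_h\in\mathbb R^d$ consist of the first $d$ entries of the last row of $P_h$. The quadratic form
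\[
v\mapsto\Phi\big(\diag(vv^\top,0)\big)_{d+1,d+1}
\]
is rotation invariant. It vanishes when $v$ is orthogonal to all the $u_h$, and a nonzero such $v$ exists because $H<d$. So the form is zero, and summing over $v=e_1,\dots,e_d$ gives $\kappa=0$.

Next, take $G$ with zero diagonal blocks and off-diagonal blocks $v,v^\top$. Equivariance under $O=-I$ shows that the diagonal blocks of $\Phi(G)$ vanish. Its off-diagonal blocks are linear functions of $v$ that commute with all orthogonal matrices, hence scalar multiples of $v$ and $v^\top$. Altogether, for some $a$ and $\beta$,
\begin{equation}\label{eq:phi}
\Phi\begin{bmatrix}\sigma I&\tau e_1\\\tau e_1^\top&0\end{bmatrix}=\begin{bmatrix}\gamma\sigma I&\beta\tau e_1\\a\tau e_1^\top&0\end{bmatrix}\qquad(\sigma,\tau\in\mathbb R).
\end{equation}

Put $\Sigma=sI$ and $w^*=\varepsilon e_1$, and work modulo $\varepsilon^2$. Induction using \eqref{eq:gamma} and \eqref{eq:phi} gives
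\[
\Gamma_t=\begin{bmatrix}\mu_tI&\varepsilon\nu_te_1\\\varepsilon(\pi_t-1)e_1^\top&1\end{bmatrix},\qquad
G_t=s\begin{bmatrix}\mu_t^2I&\varepsilon\mu_t\pi_te_1\\\varepsilon\mu_t\pi_te_1^\top&0\end{bmatrix}
\]
for scalars $\mu_t,\nu_t,\pi_t$, where $\mu_0=\pi_0=1$ and
\[
\mu_{t+1}=\mu_t(1-\gamma s\mu_t^2),\qquad\pi_{t+1}=\pi_t(1-as\mu_t^2).
\]
Thus $r_1=\varepsilon\pi_L$ and $F=\pi_L$. Setting $s_t=s\mu_t^2$ proves the claim.

If $\theta$ is diagonal, then $\Phi(G)_{ij}=\omega_{ij}G_{ij}$ with $\omega_{ij}=\sum_h(P_h)_{ii}(Q_h)_{jj}$. The same induction applies with $\gamma=\omega_{11}$ and $a=\omega_{d+1,1}$, once $\mu_tI$ is replaced by a diagonal matrix whose first entry is $\mu_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For (b) and (c), combine Lemmas~\ref{lem:transfer}, \ref{lem:response} and \ref{lem:orbit} with $\delta=n^{-1/2}$.

For (a), let $(u_h^\top,p_h)$ be the last row of $P_h$, and let $A_h$ be the top left block of $Q_h$. The covariates never change. The last row of $Z^{(t)}$ is $\big(v_t^\top X,\,(v_t-w^*)^\top x_q\big)$, where
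\[
v_0=w^*,\qquad v_{t+1}^\top=v_t^\top-\sum_h(u_h+p_hv_t)^\top\Sigma A_h .
\]
Hence $r=v_L$ has degree at most $L$ in $\Sigma$, and Lemma~\ref{lem:transfer} and \eqref{eq:f2} give the bound.

Finally, gradient descent with unit step size has loss $\E\|(I-\Sigma)^L\|_F^2$, which is $O(n^{-L})$ by Lemma~\ref{lem:moments}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:break}]
Part 1 combines Theorems~\ref{thm:upper} and~\ref{thm:degree}, with unused heads set to zero. Part 2 follows from Theorem~\ref{thm:lower}, since $k_L\ge L+1$ for $L\ge3$.

For part 3, the loss is a polynomial in $\theta$. It is invariant under the isometries $(P_h,Q_h)_h\mapsto(gP_hg,gQ_hg)_h$, where $g=\diag(\pm1,\dots,\pm1,1)$. Their common fixed points are exactly the diagonal weights. By uniqueness of solutions, a gradient flow that starts at diagonal weights stays diagonal, so Theorem~\ref{thm:lower} applies at all times.
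\end{proof}

\subsection{One head for scalar inputs}

\begin{lemma}[A superattracting cycle]\label{lem:cycle}
There are $P,Q\in\mathbb R^{2\times2}$ with $Qe_2=0$ such that the map $\Psi(v)=v-(v^\top Qv)Pv$ satisfies $\Psi^2(e_1)=-e_1$, and the Jacobian of $\Psi^4$ at $e_1$ is zero. Here powers denote iterates.
\end{lemma}

\begin{proof}
The cubic $20\rho^3-28\rho^2+20\rho-13$ takes the values $-1$ at $\rho=1$ and $75$ at $\rho=2$. Let $\rho\in(1,2)$ be a root, and put $\mu=\rho(2-5\rho)$. On a plane with basis $\mathbf a,\mathbf b$, define
\[
q(\alpha\mathbf a+\beta\mathbf b)=\rho\alpha^2+\mu\alpha\beta+\beta^2,\qquad
P\mathbf a=\frac{\mathbf a-\mathbf b}\rho,\qquad P\mathbf b=\mathbf a+\mathbf b,
\]
and let $\Psi(v)=v-q(v)Pv$. Then $\Psi(\mathbf a)=\mathbf b$ and $\Psi(\mathbf b)=-\mathbf a$.

The Jacobian at $v$ is $J_v\xi=\xi-q(v)P\xi-2q(v,\xi)Pv$, where $q(\cdot,\cdot)$ is the symmetric bilinear form of $q$. With $\mathbf c=3\mathbf b-2\mathbf a$, this gives
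\begin{align*}
J_{\mathbf a}\mathbf a&=\mathbf c,& J_{\mathbf a}\mathbf b&=(1-2\rho)\mathbf c,\\
J_{\mathbf b}\mathbf b&=-3\mathbf a-2\mathbf b,& J_{\mathbf b}\mathbf a&=\mathbf a-\frac{\mathbf a-\mathbf b}\rho-\mu(\mathbf a+\mathbf b).
\end{align*}
Therefore $J_{\mathbf b}\mathbf c=(-11+2/\rho+2\mu)\mathbf a+(-6-2/\rho+2\mu)\mathbf b$, and
\[
J_{\mathbf a}J_{\mathbf b}\mathbf c=\big(-13+12\rho+4\mu(1-\rho)\big)\mathbf c=(20\rho^3-28\rho^2+20\rho-13)\,\mathbf c=0 .
\]
So $J_{\mathbf a}J_{\mathbf b}J_{\mathbf a}=0$. Since $J_{-v}=J_v$, the Jacobian of $\Psi^4$ at $\mathbf a$ is $(J_{\mathbf b}J_{\mathbf a})^2=0$.

Finally, $\mu^2\ge9\rho^2>4\rho$, so $q$ vanishes at some nonzero vector. This vector is not parallel to $\mathbf a$, because $q(\mathbf a)=\rho\neq0$. Take it as $e_2$, and take $e_1=\mathbf a$. In these coordinates $q(v)=\rho v_1^2+\chi v_1v_2$ for some $\chi$, and we set $Q=\left[\begin{smallmatrix}\rho&0\\\chi&0\end{smallmatrix}\right]$.
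\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Let $\varepsilon=n^{-1/2}$ and $g=\diag(1,\varepsilon)$. Use the weights $(g^{-1}Pg,\,gQg)$, with $P,Q$ from Lemma~\ref{lem:cycle}. Then $gZ^{(t)}$ follows \eqref{eq:loop} with weights $(P,Q)$.

Let $\sigma=\sqrt\Sigma$, which is positive almost surely, and let $v_t=\Psi^t\big(\sigma(1,\varepsilon w^*)^\top\big)$. By induction, the $i$th context column of $gZ^{(t)}$ is $x_iv_t/\sigma$, and loop $t$ multiplies all columns by $I-Pv_tv_t^\top Q$. This matrix fixes $e_2$. The query column is therefore $x_qv_t/\sigma-\varepsilon y_qe_2$ at every $t$, and
\[
y_q-\TF=\frac{x_q}{\varepsilon}\cdot\frac{e_2^\top v_L}{\sigma}.
\]
Since $\Psi^L$ is an odd polynomial map, $e_2^\top v_L/\sigma=\psi(\Sigma-1,\varepsilon w^*)$ for a polynomial $\psi$ that depends only on $L$.

Put $k=2^{\lfloor L/4\rfloor}$. Lemma~\ref{lem:cycle} gives $\Psi^4(v)=e_1+O(\|v-e_1\|^2)$ near $e_1$. For even $L$ it follows that
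\[
\Psi^L(v)=(-1)^{L/2}e_1+O(\|v-e_1\|^k).
\]
Hence every monomial of $\psi$ has degree at least $k$. For each fixed $p$, both $\Sigma-1$ and $\varepsilon w^*$ have $L^p$ norm $O(n^{-1/2})$. The loss is therefore $\varepsilon^{-2}\E\psi^2=O(n^{1-k})$.
\end{proof}

\end{document}
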